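\documentclass[12pt,a4paper,oneside]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\IND}{\mathrm{IND}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Revealed Moment Beliefs in the First-Price Auction: Bunching, Identification, and Optimal Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do bids reveal the price that bidders expect? We study the model of \citet{K}, in which $n$ bidders minimize maximal loss given a common belief about the range of bids and the expected winning bid. Suppose that the range belief is correct and that values are i.i.d.\ with a density bounded above and away from zero. Then the bid density has a pole at the believed price, which identifies the belief without assuming that it is correct. Among $N$ exactly observed bids, the $n+1$ that lie closest together locate the belief at rate $N^{-n/(n-1)}$, and all values can be recovered at rate $1/N$. Both rates are optimal. In equilibrium, the value distribution can be estimated from the bids with a smaller asymptotic variance than from the values themselves. If the value density is Lipschitz and its support is known, bids asymptotically dominate values in the sense of Blackwell and Le Cam.
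\end{abstract}

\section{Introduction}

This paper asks whether an analyst can read the bidders' beliefs off their bids. Structural work on auctions usually avoids the question by assuming that beliefs are correct. The same is true in the model of \citet{K}, whose bidders know only the lowest bid, the highest bid, and the expected winning bid, and who choose bids that minimize maximal loss. To estimate values, he sets the belief about the price equal to the average observed price and inverts the bidding function. There seems to be no alternative, since high bids could reflect either high values or the expectation of a high price. He also shows that essentially every bid distribution arises in equilibrium for some value distribution, so the model seems to have no testable content.

Both impressions change under the standard assumption that the value density is bounded above and away from zero. We maintain this assumption throughout, together with common beliefs, a correct belief about the range, and exactly observed bids. Bidders then bunch just above the price $m$ that they expect. With $n$ bidders, the bid density is bounded to the left of $m$ and is of order $(b-m)^{-1/n}$ to the right. The belief and the value distribution are therefore identified separately, and one can test whether the belief is correct. No symmetric Bayes-Nash equilibrium with such a value density produces this pattern (Theorem~\ref{thm:id}).

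Bunching suggests a simple estimator: find the $n+1$ bids in the sample that lie closest together. In a sample of $N$ bids, this cluster locates the belief up to an error of order $N^{-n/(n-1)}$, which is $N^{-2}$ for two bidders. Inverting the bidding function at this estimate recovers all $N$ values simultaneously with an error of order $1/N$. Neither rate can be improved, even if beliefs are known to be correct, and $n+1$ is the smallest cluster size that attains the first rate (Theorem~\ref{thm:rates}). In contrast, the estimator that plugs in the average price has a uniform error of exact order $N^{-(n-1)/(2n)}$, which is $N^{-1/4}$ for two bidders (Proposition~\ref{prop:plugin}).

These rates have a surprising consequence. One would think that the best an analyst can hope for is to see the values behind the bids. In equilibrium the bids are more useful than that. They reveal the values almost exactly, and they also reveal a population statistic that the bidders know and that a sample of values measures only with noise. We construct an estimator of the value distribution whose asymptotic variance is, at every interior point, strictly below that of the empirical distribution of the true values (Theorem~\ref{thm:var}). If the value density is Lipschitz and its support is known, the comparison extends to all decision problems with bounded loss. Asymptotically, $N$ bids can be turned into a sample of $N$ values, whereas $o(N^{2n/(n-1)})$ values cannot be turned into a sample of $N$ bids (Theorem~\ref{thm:lecam}).

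Finally, we consider bidders who hold a belief about the expected bid instead of the expected winning bid. With a continuous value density, the pole becomes a jump. This still suffices for identification and, in equilibrium, for recovering values at rate $1/N$ and improving on their empirical distribution (Theorem~\ref{thm:ind}).

\subsection{Related Literature}

The closest paper is \citet{K}, from which we take the model and the bidding functions. He notes the kink in the bidding function at the moment belief, proves identification under correct beliefs, and observes that his estimator is consistent. He derives no rate for the estimated values, and we know of no later work that does. \citet{KS} and \citet{KM} study minimax bidding as a decision problem.

The Bayes-Nash benchmark is \citet{GPV}. Without covariates, their optimal uniform rate for a value density with $R$ derivatives is $(N/\log N)^{-R/(2R+3)}$, compared with $(N/\log N)^{-R/(2R+1)}$ when values are observed. Bids thus cannot replace values in that model. \citet{LW} estimate the value quantiles without tuning parameters at the cube-root rate. Faster rates arise in parametric auction models from the boundary of the support \citep{DP,HP,CH}. Closest in spirit, \citet{GL} identify the distribution of the number of bidders from discontinuities in the density of the winning bid. We use a singularity to identify a belief, and the value distribution remains non-parametric at our rates.

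\citet{AM} identify biased beliefs in dynamic games through exclusion restrictions. We need only one bid distribution. Our argument resembles the use of bunching at tax kinks \citep{Saez}. As in that literature, it requires a restriction on the latent density \citep{BNKL}.

The statistical tools have well-known ancestors. \citet[Chapter VI]{IH} show in parametric models that the location of a pole can be estimated faster than $1/N$, and our exponent for the belief agrees with theirs. Shortest-interval estimators of a mode go back to \citet{Dal} and \citet{Ven}, and their regression analogue to \citet{Rou}. We use them with a fixed number of points that the auction model determines. Reducing variance with a known moment is also classical \citep{Hab,QL}. Here the moment is supplied by the sample of bids itself. The comparison of experiments follows \citet{Bla} and \citet{LC}, and locating a jump by comparing adjacent windows follows the change-point literature \citep[e.g.,][]{CC}.

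\section{The Model}

The bidders behave as in \citet{K}. The one difference is that their belief about the price may be wrong.

\subsection{Basics}

There are $n\ge2$ risk-neutral bidders in a first-price auction. Their private values are independent draws from $F$. They share the belief $\theta=(l,m,u)$, where $0\le l<m<u$. A bidder considers it possible that her opponents' bids are i.i.d.\ draws from any distribution $G$ on $[l,u]$ whose expected winning bid
\[
M(G)=\int b\,dG^n(b)
\]
equals $m$. The loss of a bid under $G$ is the shortfall of its expected payoff from the supremum over all bids. The bidder minimizes the maximal loss.

Write
\[
\alpha=\frac{n-1}{n}\qquad\text{and}\qquad p=\left(\frac{u-m}{u-l}\right)^{\alpha}.
\]
Proposition 1 of \citet{K} characterizes the minimax bid $\beta(v|\theta)$. Solved for the value, it says that the bid $b\in[l,u]$ is made by the type
\begin{equation}\label{eq:xi}
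\xi(b|\theta)=
\begin{cases}
\min\left\{b+(b-l)\left(\dfrac{u-b}{u-l}\right)^{\alpha},\ m+p\,(b-l)\right\}&\text{if }b\le m,\\[3ex]
b+\dfrac{p\,(b-l)}{1-\left(\frac{b-m}{b-l}\right)^{\alpha}}&\text{if }b\ge m.
\end{cases}
\end{equation}
This function is continuous and strictly increasing, with $\xi(l|\theta)=l$. We use the same formulas to define $\xi$ outside $[l,u]$.

\subsection{Structures and Data}

\begin{definition}
A pair $(F,\theta)$ is an \emph{admissible structure} if $F$ has support $[l,\xi(u|\theta)]$ and a density $f$ that is bounded above and away from zero on this interval. Its bid distribution is $G(b)=F(\xi(b|\theta))$. It is an \emph{admissible equilibrium} if, in addition, $M(G)=m$.
\end{definition}

The condition on the support says that the range belief is correct and that no types pool. Admissible equilibria are thus the separating aggregate moment equilibria of \citet{K} whose value density satisfies the two bounds. By his Theorem 1, every such value distribution has one.

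Let $\Theta_A$ be the compact convex set of beliefs with $l\ge0$, $m-l\ge 1/A$, $u-m\ge1/A$, and $u\le A$. Let $\mathcal S_A$ be the set of admissible structures with $\theta\in\Theta_A$ and $1/A\le f\le A$. Every admissible structure belongs to some $\mathcal S_A$. None of our estimators uses $A$.

The analyst observes all bids in $T$ independent auctions. There are $N=nT$ bids $B_1,\dots,B_N$, with unobserved values $V_j=\xi(B_j|\theta)$. Their empirical distribution functions are $G_N$ and $F_N$. Limits are taken as $T\to\infty$ with $n$ fixed, and we write
\[
\rho=N^{-n/(n-1)},\qquad\text{so that}\qquad \rho^{\alpha}=1/N.
\]

\section{Identification and Estimation of Beliefs}

We first show that the bid distribution determines the belief and then ask how fast the belief can be learned. The proofs are in the appendix.

\subsection{Bunching and Identification}

The following theorem characterizes the bid distributions that the model can generate.

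\begin{theorem}\label{thm:id}
Let $G$ have support $[l,u]$, and let $0\le l<m<u$.
\begin{enumerate}
\item[(i)] $G$ is the bid distribution of an admissible structure with $n$ bidders and moment belief $m$ if and only if it has a density $g$ such that, for some $C$ and almost every $b$,
\begin{equation}\label{eq:pole}
\frac1C\le g(b)\le C\ \text{ on }(l,m),\qquad \frac1C\le (b-m)^{1/n}g(b)\le C\ \text{ on }(m,u).
\end{equation}
\item[(ii)] Among admissible structures, the bid distribution determines $n$, $\theta$, and $F$.
\item[(iii)] No distribution satisfying \eqref{eq:pole} arises in a symmetric Bayes-Nash equilibrium, for any number of bidders, if the value density is bounded above and away from zero on an interval and vanishes elsewhere.
\end{enumerate}
\end{theorem}

The pole comes from the inference that bidders draw from the price. Consider a bid $b$ slightly above $m$. The moment belief guarantees that the highest of $n$ bids is below $b$ with probability at least $(b-m)/(b-l)$. The bidder faces only $n-1$ opponents, so she is guaranteed to win with this probability raised to the power $\alpha<1$. The guarantee has infinite slope at $m$. A very small step above $m$ therefore removes much of the loss from bidding too low, and a wide range of types is content with such a step.

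\begin{example}
Let $n=2$ and let values be uniform on $[0,1]$. \citet[Example 1]{K} computes the equilibrium belief $\theta\approx(0,0.37,0.5)$. By \eqref{eq:xi}, roughly 3\% of all bids fall in the interval of length $0.005$ above $m$. Roughly 0.4\% fall in the interval of the same length below $m$.
\end{example}

Some restriction on $F$ is indispensable. Without one, any $m\in(l,u)$ explains $G$, with $F(v)=G(\beta(v|\theta))$. This is why Theorem~\ref{thm:id} is compatible with Theorem 3 of \citet{K}, which rationalizes every $G$ with support $[l,u]$ and $l<M(G)<u$. If $g$ is bounded, the rationalizing value density tends to zero as $v$ decreases to $\xi(m|\theta)$.

\subsection{Optimal Estimation}

For $k\ge2$, let $\hat m_k$ be the midpoint of the shortest closed interval that contains $k$ bids. Our estimators are
\[
\hat m=\hat m_{n+1},\qquad \hat\theta=\Big(\min_jB_j,\ \hat m,\ \max_jB_j\Big),\qquad \hat V_j=\xi(B_j|\hat\theta).
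\]
Let $\hat F$ be the empirical distribution function of the $\hat V_j$.

\begin{theorem}\label{thm:rates}
\begin{enumerate}
\item[(i)] Uniformly over $\mathcal S_A$,
\begin{gather*}
\hat m-m=O_P\big(N^{-n/(n-1)}\big),\qquad \max_j|\hat V_j-V_j|=O_P(1/N),\\
\sup_v|\hat F(v)-F_N(v)|=O_P(\log N/N).
\end{gather*}
\item[(ii)] The first two rates are optimal, even in equilibrium. There are $A$ and $a>0$ such that, for all large $N$ and all estimators $\check m$ and $\check V_1$ based on the $N$ bids,
\[
\sup\Prob\big(|\check m-m|\ge aN^{-n/(n-1)}\big)\ge a,\qquad \sup\Prob\big(|\check V_1-V_1|\ge a/N\big)\ge a,
\]
where the suprema are over the equilibria in $\mathcal S_A$.
\item[(iii)] Smaller clusters do not attain the rate. If $2\le k\le n$, then in every admissible structure $N^{n/(n-1)}|\hat m_k-m|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

To see where the number $n+1$ comes from, cut the bids above $m$ into cells of length $\rho$. The expected number of bids in the $i$th cell is of order $i^{-1/n}$, so the cell contains $k$ bids with probability of order $i^{-k/n}$. These probabilities are summable exactly when $k>n$. In that case only the first few cells contain a cluster. Otherwise, accidental clusters farther from $m$ are eventually tighter than those at $m$.

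The theorem gives a test of equilibrium. Let $\bar W$ and $\hat\sigma$ be the mean and standard deviation of the $T$ winning bids. The error in $\hat m$ is negligible relative to $T^{-1/2}$. Hence $\sqrt T(\bar W-\hat m)/\hat\sigma$ is asymptotically standard normal in every admissible equilibrium, and it diverges in every other admissible structure.

\subsection{Comparison with the Average Price}

\citet{K} uses $\bar W$ in place of $\hat m$. Let $\tilde V_j$ be the resulting pseudo values and $\tilde F$ their empirical distribution function. Define
\[
c(\theta)=p\,(m-l)^{1/n}.
\]

\begin{proposition}\label{prop:plugin}
Fix an admissible equilibrium. Let $\sigma^2$ be the variance of the winning bid and let $Z$ be standard normal. Then
\[
T^{\alpha/2}\max_j|\tilde V_j-V_j|\xrightarrow{d}c(\theta)|\sigma Z|^{\alpha}.
\]
If $f$ is continuous at $v_0=\xi(m|\theta)$, then also
\[
T^{\alpha/2}\sup_v|\tilde F(v)-F(v)|\xrightarrow{d}f(v_0)\,c(\theta)|\sigma Z|^{\alpha}.
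\]
\end{proposition}

Bunching works against this estimator. Many types make almost the same bid, so a small error in the belief misplaces their values by a much larger amount. The problem is confined to bids near $m$. At bids bounded away from $m$ the error is $O_P(T^{-1/2})$.

\subsection{Covariates}

In applications, bids are first homogenized by a regression. Coefficient errors of order $T^{-1/2}$ would blur the pole. We can avoid this by using the pole to estimate the coefficients as well.

Let auction $t$ have covariates $X_t=(1,Z_t)\in\mathbb R^d$. Suppose that all values and all three components of the belief are shifted by $Z_t'\pi$. By \eqref{eq:xi}, the bids are shifted by the same amount \citep[cf.][Proposition 5]{K}. Let $W_t$ be the winning bid. Choose $(\hat m,\hat\pi)$ to minimize the $(nd+1)$th smallest of the numbers $|W_t-\hat m-Z_t'\hat\pi|$. Geometrically, this finds the thinnest slab that contains $nd+1$ observations. Subtract $Z_t'\hat\pi$ from the bids in auction $t$ and compute $\hat\theta$, $\hat V_j$, and $\hat F$ with this $\hat m$.

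\begin{proposition}\label{prop:cov}
Let the unshifted structure be admissible. Let the $X_t$ be i.i.d., bounded, and independent of the unshifted values, with $\sup_{\|s\|=1}\E|X_t's|^{-1/n}<\infty$. Then $\hat\pi-\pi=O_P(N^{-n/(n-1)})$, and the three rates in Theorem~\ref{thm:rates}(i) hold for the unshifted belief and values.
\end{proposition}

The condition on the covariates holds if $Z_t$ has a bounded density with bounded support. It also holds for $d=1$, so winning bids alone suffice to estimate the belief at this rate.

\section{Bids versus Values}

We now compare an analyst who observes the bids with one who observes the values instead.

\subsection{Efficient Estimation of the Value Distribution}

The analyst who observes values can use $F_N(v)$, whose asymptotic variance $F(v)(1-F(v))$ is the non-parametric efficiency bound. Knowing that bidders are in equilibrium does not help her, since equilibrium places no restriction on $F$. The analyst who observes bids can compare the price that her sample predicts with the price that the bidders expect. If the former is higher, she has probably drawn unusually high values and can correct for it.

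Let $(B,V)$ be a generic bid and its value. Define
\[
h(b)=\int_0^bG(x)^{n-1}dx,\qquad \kappa(v)=\frac{\Cov(\one\{V\le v\},h(B))}{\Var h(B)}.
\]
Let $\hat h$ be $h$ with $G_N$ in place of $G$. Let $\hat\kappa(v)$ be the slope in the least-squares regression of $\one\{\hat V_j\le v\}$ on $\hat h(B_j)$ and a constant. The corrected estimator is
\[
F^*(v)=\hat F(v)-\hat\kappa(v)\,\frac{M(G_N)-\hat m}{n}.
\]

\begin{theorem}\label{thm:var}
Uniformly in $v$ and over the equilibria in $\mathcal S_A$,
\begin{equation}\label{eq:expansion}
F^*(v)=F_N(v)-\frac{\kappa(v)}N\sum_{j=1}^N\big(h(B_j)-\E h(B)\big)+o_P(N^{-1/2}).
\end{equation}
In every admissible equilibrium and for every $v$ in the interior of the support, $\sqrt N(F^*(v)-F(v))$ is asymptotically normal with mean zero and variance
\begin{equation}\label{eq:variance}
F(v)(1-F(v))-\kappa(v)^2\Var h(B)\ <\ F(v)(1-F(v)).
\end{equation}
No regular estimator has a smaller asymptotic variance, even if $\theta$ is known.
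\end{theorem}

\subsection{Comparison of Experiments}

Theorem~\ref{thm:var} concerns one estimand. To compare the two samples for all purposes, we ask whether one can be used to simulate the other. A \emph{randomization} is a Markov kernel that does not depend on the unknown structure. Let $\TV$ denote total variation distance.

Fix a known interval $[l,\bar v]$. Let $\mathcal L_A$ consist of the structures in $\mathcal S_A$ whose value density has support $[l,\bar v]$ and is $A$-Lipschitz on it.

\begin{theorem}\label{thm:lecam}
\begin{enumerate}
\item[(i)] There are randomizations $\mathcal K_N$ such that, for every $A$,
\[
\sup_{\mathcal L_A}\TV\big(\mathcal K_NG^{\otimes N},F^{\otimes N}\big)\to0.
\]
\item[(ii)] Suppose that $\mathcal L_A$ contains an equilibrium, and let $1\le N'=o(N^{2n/(n-1)})$. For all randomizations $\mathcal K'_N$,
\[
\liminf_{N\to\infty}\ \sup\TV\big(\mathcal K'_NF^{\otimes N'},G^{\otimes N}\big)\ge\frac12,
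\]
where the supremum is over the equilibria in $\mathcal L_{2A}$.
\end{enumerate}
\end{theorem}

By part (i), any procedure designed for observed values can be run on the simulated sample. For uniformly bounded loss functions, its risk changes by a vanishing amount. Rates in probability for estimating the density or the optimal reserve price therefore carry over from values to bids, as do the level and power of tests. Part (ii) shows that the converse fails by a wide margin. With two bidders, reproducing $N$ equilibrium bids takes at least of the order of $N^4$ values.

The randomization in part (i) reports the pseudo values, except that those from bids very close to $\hat m$ are redrawn uniformly. The main difficulty in the proof is that $\hat m$ is computed from the same bids. We resolve it by showing that, with high probability, $\hat m$ is determined by bids whose positions the redrawing erases.

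\section{Individual Moment Beliefs}

In the second model of \citet{K}, the belief is $\theta=(l,\mu,u)$, where $\mu\in(l,u)$ is the expected bid of an opponent. By his Proposition 3, the bid $b\in[l,u]$ is made by the type $\xi^\IND(b|\theta)=b+L(b)/H(b)$, where
\[
L(b)=\max_{x\in[l,\mu]}\left(\frac{u-\mu}{u-x}\right)^{n-1}(b-x),\qquad
H(b)=\begin{cases}\left(\frac{u-\mu}{u-b}\right)^{n-1}&\text{if }b\le\mu,\\[1ex] 1-\left(\frac{b-\mu}{b-l}\right)^{n-1}&\text{if }b\ge\mu.\end{cases}
\]
Admissible structures are defined as before, with $\xi^\IND$ in place of $\xi$. Equilibrium now means $\E B=\mu$.

The exponent $n-1$ is at least one, so there is no pole. The bid density does, however, jump at $\mu$. Let $\bar B$ be the average bid, let $w=N^{-1/4}$, and let $\hat\mu$ maximize
\[
D_N(t)=G_N(t+w)-2G_N(t)+G_N(t-w)\qquad\text{over }|t-\bar B|\le w/4.
\]
Define $\hat V_j$ and $\hat F$ with $\hat\mu$ and $\xi^\IND$. Define $\kappa$ and $\hat\kappa$ with $h(b)=\hat h(b)=b$, and set $F^*(v)=\hat F(v)-\hat\kappa(v)(\bar B-\hat\mu)$.

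\begin{theorem}\label{thm:ind}
Consider individual moment beliefs, a known $n$, and admissible structures whose value density is continuous on its support.
\begin{enumerate}
\item[(i)] The bid density has exactly one discontinuity in $(l,u)$, an upward jump at $\mu$. Hence the bid distribution determines $\theta$ and $F$.
\item[(ii)] In each such equilibrium, $\hat\mu-\mu=O_P(1/N)$ and $\max_j|\hat V_j-V_j|=O_P(1/N)$. Moreover, $F^*$ satisfies \eqref{eq:expansion} uniformly in $v$ and has the asymptotic variance \eqref{eq:variance} at interior points.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Bidders who minimize maximal loss given one moment leave a trace of that moment in their bids. Under the conditions above, the trace lets an analyst measure the belief and test whether it is correct. When it is correct, she also inherits what the bidders know about the population.

The results are asymptotic and use the model exactly. Rounded bids or dispersed beliefs would blur the pole, and the pole is weak when $n$ is large. We have not taken the prediction to data. It would be useful to know whether a distribution of heterogeneous beliefs can be recovered from the blurred pole, and which beliefs are revealed when bidders know several moments.

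\appendix
\section{Omitted Proofs}

The letter $C$ denotes finite positive constants that may change from line to line. They do not depend on $N$, and in uniform statements they do not depend on the structure within the class. We write $\xi'$ for the derivative in $b$ and $\|\cdot\|_\infty$ for the supremum norm. We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, $\Prob(\sqrt N\|G_N-G\|_\infty>x)\le2e^{-2x^2}$ \citep[Section 19.1]{vdV}.

\subsection{Proof of Theorem~\ref{thm:id}}

We begin with the shape of the inverse bidding function.

\begin{lemma}\label{lem:xi}
The following hold for $(b,\theta)\in[0,A]\times\Theta_A$.
\begin{enumerate}
\item[(a)] $\xi(b|\theta)=c(\theta)(b-m)_+^{\alpha}+R(b,\theta)$, where $R$ is Lipschitz in $(b,\theta)$.
\item[(b)] $p\le\xi'\le2$ almost everywhere on $(l,m)$.
\item[(c)] For $b>m$, we have $1/C\le(b-m)^{1/n}\xi'\le C$ and $\|\nabla_\theta\xi'\|\le C(b-m)^{-1-1/n}$.
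\end{enumerate}
\end{lemma}

\begin{proof}
For $b\ge m$, put $x=b-m$, $y=b-l\ge1/A$, and $r=x/y\in[0,1-A^{-2}]$. Then
\[
\xi=b+py+py^{1-\alpha}x^{\alpha}+py\,\frac{r^{2\alpha}}{1-r^{\alpha}}.
\]
The last term is Lipschitz because $2\alpha\ge1$. The difference $y^{1-\alpha}-(m-l)^{1-\alpha}$ is $x$ times a smooth function. Hence the third term differs from $c(\theta)x^\alpha$ by a Lipschitz function. For $b\le m$, $R=\xi$ is the minimum of two smooth functions. The two pieces agree at $b=m$, which proves (a).

Call the two expressions in the minimum $\zeta_1$ and $\zeta_2$, in the order of \eqref{eq:xi}. Both are concave on $[l,m]$, so $\xi$ is too. We have $\xi\le\zeta_2$ with equality at $m$, and $\xi\le l+2(b-l)$ with equality at $l$. Concavity now gives (b).

Part (c) follows from
\[
\xi'=1+\frac{p}{1-r^\alpha}+\frac{\alpha p\,(m-l)}{y\,(1-r^\alpha)^2}\,r^{-1/n},
\]
since $r$ is smooth in $\theta$ and $r/x$ is bounded above and away from zero.
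\end{proof}

Part (a) implies that, for $b,b_1\in[0,A]$ and $\theta,\theta_1=(l_1,m_1,u_1)\in\Theta_A$,
\begin{equation}\label{eq:modulus}
\xi(b_1|\theta_1)-\xi(b|\theta)=c(\theta)\big[(b_1-m_1)_+^\alpha-(b-m)_+^\alpha\big]+O\big(|b_1-b|+\|\theta_1-\theta\|\big).
\end{equation}

We now prove the theorem. By Lemma~\ref{lem:xi}, $\xi$ is absolutely continuous on $[l,u]$ and its inverse $\beta$ is Lipschitz. Hence $G=F\circ\xi$ has a density if and only if $F=G\circ\beta$ has one, and then $g=f(\xi)\xi'$ almost everywhere. Parts (b) and (c) of the lemma give (i).

For (ii), $l$ and $u$ are the endpoints of the support, and $m$ is the only point near which $g$ is not essentially bounded. The order of the pole gives $n$, and then $F=G\circ\beta$.

For (iii), the Bayes-Nash bid of type $v$ is $v-F(v)^{1-n}\int_0^vF(x)^{n-1}dx$. Its derivative is $(n-1)f(v)F(v)^{-n}\int_0^vF(x)^{n-1}dx$. The density of bids at this bid is therefore
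\[
\frac{F(v)^n}{(n-1)\int_0^vF(x)^{n-1}dx}=\frac{n\int_0^vF(x)^{n-1}f(x)dx}{(n-1)\int_0^vF(x)^{n-1}dx}\le\frac{n}{n-1}\sup f.
\]
It is bounded, which contradicts \eqref{eq:pole}. \qed

\medskip
The constant in \eqref{eq:pole} is uniform over $\mathcal S_A$. In particular, $g\ge1/C$ on $(l,u)$, and an interval of length $x$ has probability at most $Cx^\alpha$.

\subsection{Proof of Theorem~\ref{thm:rates}}

The next lemma includes covariates so that it also covers Proposition~\ref{prop:cov}.

\begin{lemma}\label{lem:slab}
Let $(Y_j,X_j)$, $j\le N$, be i.i.d., with $X_j\in\mathbb R^d$, $\|X_j\|\le C$, and $\E|X_j's|^{-1/n}\le C$ for all unit vectors $s$. Suppose that $e_j=Y_j-X_j'\gamma$ is independent of $X_j$ and has a density that is at most $C|e|^{-1/n}$ everywhere and at least $e^{-1/n}/C$ on $(0,1/C)$. Fix $k>nd$. Let $S(z)$ be the $k$th smallest of the $|Y_j-X_j'z|$, and let $\hat\gamma$ minimize $S$. Then $S(\hat\gamma)=O_P(\rho)$ and $\hat\gamma-\gamma=O_P(\rho)$, uniformly over distributions with the same constants.
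\end{lemma}

\begin{proof}
A minimizer exists because the problem is the minimum of finitely many linear programs, one for each set of $k$ observations.

Fix $\varepsilon>0$ and put $\delta=K\rho$. For large $N$, the number of $j$ with $0\le e_j\le\delta$ is binomial with mean at least $N\delta^\alpha/C=K^\alpha/C$. We can thus choose $K$ such that $S(\hat\gamma)\le S(\gamma)\le\delta$ with probability at least $1-\varepsilon$.

For $x\ne0$ and $\eta>0$,
\[
\int_{x-\eta}^{x+\eta}|e|^{-1/n}de\le C\eta|x|^{-1/n}.
\]
If $|x|\ge2\eta$, this follows by bounding the integrand. Otherwise the integral is at most $C\eta^{1-1/n}$, which also suffices. Taking $x=X_j'z$ and averaging gives
\[
\Prob(|e_j-X_j'z|\le\eta)\le C\eta\|z\|^{-1/n}.
\]

For $r\ge\delta$, cover the shell $\{r\le\|z\|\le2r\}$ by at most $C(r/\delta)^d$ balls of radius $\delta$ with centers in the shell. Suppose that $S(\gamma+z)\le\delta$ somewhere in the shell. Then, for one of the centers $z_0$, at least $k$ observations satisfy $|e_j-X_j'z_0|\le C\delta$. A union bound shows that this has probability at most
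\[
C(r/\delta)^d\big(N\delta r^{-1/n}\big)^k=CK^{\alpha k}(r/\delta)^{d-k/n}.
\]
The last exponent is negative. Summing over $r=2^iK_1\delta$, $i\ge0$, with $K_1\ge1$, we obtain
\[
\Prob(\|\hat\gamma-\gamma\|\ge K_1\delta)\le\varepsilon+CK^{\alpha k}K_1^{d-k/n}.
\]
This is at most $2\varepsilon$ for large $K_1$.
\end{proof}

\paragraph{Upper bounds.}
Apply the lemma with $d=1$, $X_j=1$, $Y_j=B_j$, $\gamma=m$, and $k=n+1$. Its hypotheses follow from \eqref{eq:pole}, and $\hat\gamma=\hat m$. Thus $\hat m-m=O_P(\rho)$. Since $g\ge1/C$, the extreme bids are within $O_P(1/N)$ of $l$ and $u$. In particular, $\hat\theta\in\Theta_{2A}$ with probability tending to one. Equation~\eqref{eq:modulus} then gives
\[
\max_j|\hat V_j-V_j|\le C|\hat m-m|^\alpha+C\|\hat\theta-\theta\|=O_P(1/N).
\]
If this maximum is at most $K/N$, the indicators $\one\{\hat V_j\le v\}$ and $\one\{V_j\le v\}$ differ only when $|V_j-v|\le K/N$. Cover the support by $O(N)$ cells of length $1/N$. The number of values in each cell is binomial with mean at most $A$. By the Chernoff and union bounds, the largest count is $O_P(\log N)$. Hence
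\begin{equation}\label{eq:indicators}
\sup_v\frac1N\sum_j\big|\one\{\hat V_j\le v\}-\one\{V_j\le v\}\big|=O_P(\log N/N),
\end{equation}
which completes (i).

\paragraph{Lower bounds.}
Let $\theta_0=(1,2,3)$. Let $G_0$ have density $g_0=\lambda$ on $(1,2)$ and $g_0(b)=(1-\lambda)\alpha(b-2)^{\alpha-1}$ on $(2,3)$. The number $M(G_0)$ is continuous in $\lambda$, above 2 at $\lambda=0$, and below 2 at $\lambda=1$. Choose $\lambda\in(0,1)$ with $M(G_0)=2$. By Theorem~\ref{thm:id}, $G_0$ comes from an admissible equilibrium.

For an increasing affine map $\tau$, formula \eqref{eq:xi} gives $\xi(\tau b|\tau\theta)=\tau\xi(b|\theta)$, and $M$ transforms in the same way. Applying $\tau$ to values, bids, and beliefs therefore yields another equilibrium. These equilibria lie in a common $\mathcal S_A$ when $\tau$ is close to the identity.

First let $\tau b=b+\rho$, and let $g_1$ be the new bid density. We have $g_1\ge g_0$ outside $(1,1+\rho)\cup(2,2+\rho)$, so $\int\min\{g_0,g_1\}\ge1-\rho^\alpha=1-1/N$. The minimum of the two joint densities of the sample thus integrates to at least $(1-1/N)^N\ge1/4$. The two beliefs differ by $\rho$. In one of the two equilibria, $\check m$ must therefore err by at least $\rho/2$ with probability at least $1/8$.

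Next let $\tau b=2+(1+1/N)(b-2)$. Now $g_1\ge g_0/(1+1/N)$, so the joint density of the sample is at least $1/e$ times that under $G_0$. For $b\in(1,2)$ we have $\tau^{-1}b>b$, and hence
\[
\xi(b|\tau\theta_0)=\tau\xi(\tau^{-1}b|\theta_0)\ge\xi(b|\theta_0)+\frac{\xi(b|\theta_0)-2}{N}.
\]
Since $\xi(2|\theta_0)=2+p$, there is an interval $J\subset(1,2)$ of positive length on which $\xi(b|\theta_0)-2\ge p/2$. If $B_1\in J$, the two equilibria assign values to this bid that differ by at least $p/(2N)$. The two probabilities that $\check V_1$ errs by at least $p/(4N)$ thus sum to at least $G_0(J)/e$. This proves (ii).

\paragraph{Smaller clusters.}
Let $2\le k\le n$, and fix $\varepsilon\in(0,1)$ and an integer $I$. For large $N$ and $i\le I$, the cell $(m+(i-1)\varepsilon\rho,m+i\varepsilon\rho]$ has probability at least $\lambda_i/N$, where $\lambda_i=\varepsilon^\alpha i^{-1/n}/C\le1$. Choose subintervals with exactly these probabilities. Their counts converge jointly to independent Poisson variables with means $\lambda_i$. The $i$th limit is at least $k$ with probability at least $\lambda_i^k/(e\,k!)$, and $\sum_i\lambda_i^k=\infty$. Letting $I\to\infty$ shows that the shortest interval with $k$ bids has length at most $\varepsilon\rho$ with probability tending to one.

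Suppose that, in addition, $|\hat m_k-m|\le K\rho$ for a given $K\ge1$. Then two bids lie within $2K\rho$ of $m$ and within $\varepsilon\rho$ of each other. This has probability at most $CN^2(K\rho)^\alpha(\varepsilon\rho)^\alpha=C(K\varepsilon)^\alpha$. Since $\varepsilon$ is arbitrary, $\Prob(|\hat m_k-m|\le K\rho)\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:plugin}}

Put $\Delta=\bar W-m$, so that $\sqrt T\Delta\xrightarrow{d}\sigma Z$. By \eqref{eq:modulus}, uniformly in $j$,
\[
\tilde V_j-V_j=c(\theta)\,q(B_j)+O_P(T^{-1/2}),\qquad q(b)=(b-\bar W)_+^\alpha-(b-m)_+^\alpha.
\]
We have $|q|\le|\Delta|^\alpha$, with equality at $\max\{m,\bar W\}$, and $|q(b)-q(b_1)|\le2|b-b_1|^\alpha$. Since $g\ge1/C$, a union bound shows that the largest subinterval of $[l,u]$ without a bid has length $O_P(\log N/N)$. Hence $\max_j|q(B_j)|=|\Delta|^\alpha+o_P(T^{-\alpha/2})$. The first claim follows because $\alpha<1$.

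Pseudo values and values have the same ranks. By the DKW inequality, $F(V_j)$ is within $O_P(N^{-1/2})$ of its rank divided by $N$, uniformly in $j$. Therefore
\[
\|\tilde F-F\|_\infty=\max_j|F(\tilde V_j)-F(V_j)|+O_P(N^{-1/2}).
\]
Over bids with $|B_j-m|>T^{-1/4}$, the mean value theorem gives $\max|q(B_j)|=O_P(T^{-1/2+(1-\alpha)/4})=o_P(T^{-\alpha/2})$. These bids are negligible because $f$ is bounded. For the remaining bids, $V_j$ and $\tilde V_j$ converge uniformly to $v_0$ in probability. Thus $F(\tilde V_j)-F(V_j)=(f(v_0)+o_P(1))(\tilde V_j-V_j)$ uniformly, and the second claim follows from the first. \qed

\subsection{Proof of Proposition~\ref{prop:cov}}

The residual $W_t-m-Z_t'\pi$ is independent of $X_t$ and has density $nG(m+e)^{n-1}g(m+e)$. Since $G(m)>0$, this density satisfies the bounds of Lemma~\ref{lem:slab}. Applied to the $T$ auctions with $k=nd+1$, the lemma gives $(\hat m,\hat\pi)-(m,\pi)=O_P(\rho)$. The homogenized bids are then uniformly within $O_P(\rho)$ of the unshifted bids, and their extremes are within $O_P(1/N)$ of $l$ and $u$. By \eqref{eq:modulus}, the largest error in a pseudo value is $O_P(\rho^\alpha+1/N)=O_P(1/N)$. Equation~\eqref{eq:indicators} follows as before. \qed

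\subsection{Proof of Theorem~\ref{thm:var}}

For any distribution $G_1$ on $[l,u]$, we have $M(G_1)=u-\int_l^uG_1(b)^ndb$. Expanding the power and integrating by parts gives
\begin{equation}\label{eq:M}
M(G_1)-M(G)=n\int h\,d(G_1-G)+O\big(\|G_1-G\|_\infty^2\big).
\end{equation}
Write $h_0=h-\E h(B)$. In equilibrium $M(G)=m$, so the DKW inequality and Theorem~\ref{thm:rates} imply
\[
\frac{M(G_N)-\hat m}{n}=\frac1N\sum_jh_0(B_j)+O_P(1/N)=O_P(N^{-1/2}).
\]

We next show that $\sup_v|\hat\kappa(v)-\kappa(v)|=o_P(1)$. On $[l,u]$ we have $|\hat h-h|\le C\|G_N-G\|_\infty$. Together with \eqref{eq:indicators}, this lets us replace $\hat h$ by $h$ and $\hat V_j$ by $V_j$ in the sample moments. The functions $h$, $h^2$, $\one_{[l,b]}$, and $h\one_{[l,b]}$ have uniformly bounded variation on $[l,u]$. Their sample means are therefore within $C\|G_N-G\|_\infty$ of their expectations. Finally, $\Var h(B)\ge1/C$. Indeed, $g\ge1/C$ implies that the lowest and highest thirds of $[l,u]$ each have probability at least $1/C$, and that $h$ rises by at least $1/C$ over the middle third. This proves the claim and, with \eqref{eq:indicators}, the expansion \eqref{eq:expansion}.

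Fix an interior $v$ and put
\[
\varphi(b)=\one\{b\le\beta(v|\theta)\}-F(v)-\kappa(v)h_0(b).
\]
Then $\E\varphi=\E\varphi h_0=0$, and $\E\varphi^2$ is the left-hand side of \eqref{eq:variance}. Asymptotic normality follows from the central limit theorem. Since $h$ is strictly increasing on $[l,u]$, its mean is lower on $\{V\le v\}$ than on $\{V>v\}$. Thus $\kappa(v)<0$, and the inequality in \eqref{eq:variance} is strict.

For efficiency, hold $\theta$ fixed and consider the bid densities $g\,(1+t\varphi+sh_0)$. For small $(t,s)$ they come from admissible structures. Their expected winning bid is a polynomial in $(t,s)$. By \eqref{eq:M}, its partial derivatives at the origin are $0$ and $n\Var h(B)>0$. The implicit function theorem gives a smooth $s(t)=O(t^2)$ along which the expected winning bid stays equal to $m$. This is a smooth path of admissible equilibria with score $\varphi$. Both its Fisher information and the derivative of $F(v)$ along it equal $\E\varphi^2$ at $t=0$. By the convolution theorem \citep[Theorem 8.8]{vdV}, the asymptotic variance of a regular estimator is at least the squared derivative divided by the information, which is $\E\varphi^2$. \qed

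\subsection{Proof of Theorem~\ref{thm:lecam}}

The condition $\xi(u|\theta)=\bar v$ is equivalent to $u+p\,(\bar v-l)=\bar v$. The left-hand side has derivative at least one in $u$. It equals $m$ at $u=m$ and exceeds $\bar v$ at $u=\bar v$. Hence each moment belief $t\in(l,\bar v)$ determines a unique upper bound $u(t)$, which is smooth in $t$.

Put $\theta_t=(l,t,u(t))$ and $\xi_t=\xi(\cdot|\theta_t)$. Let $G_t=F\circ\xi_t$, with density $g_t$, so that $G=G_m$. Over $\mathcal L_A$, the belief $m$ lies in $[l+1/A,\bar v-1/A]$. For $t$ near $m$, we thus have $\theta_t\in\Theta_{2A}$ and $\|\theta_t-\theta_m\|\le C|t-m|$.

\paragraph{The randomization.}
Let $\delta=\rho\log N$ and $\eta=\rho(\log N)^{2n}$. Then $\delta/\eta\to0$, and
\begin{equation}\label{eq:scales}
\delta,\qquad \delta\eta^{-1/n}=\frac1{N\log N},\qquad\text{and}\qquad\eta^{2\alpha}\qquad\text{are all }o(1/N).
\end{equation}
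Let $U_t$ be the uniform distribution on $J_t=[\xi_t(t-\eta),\xi_t(t+\eta)]$. The kernel $K_t$ maps a bid $b$ to $\xi_t(b)$ if $|b-t|>\eta$, and to a draw from $U_t$ otherwise. The randomization $\mathcal K_N$ computes $\hat m$ and applies $K_{\hat m}$ independently to each bid. In the next three steps, $N$ is large, $t\in I=[m-\delta,m+\delta]$, and all bounds are uniform in $t$ and over $\mathcal L_A$.

\paragraph{Densities away from the pole.}
We claim that
\begin{equation}\label{eq:L1}
\int_{|b-t|>\eta}|g_t-g_m|\,db\le C\delta\eta^{-1/n}.
\end{equation}
Let $t+\eta<b<\min\{u(t),u(m)\}$. Every $s$ between $m$ and $t$ satisfies $b-s\ge(b-t)/2$. Lemma~\ref{lem:xi} therefore gives
\[
|\xi_t-\xi_m|\le C\delta(b-t)^{-1/n},\quad \xi_t'\le C(b-t)^{-1/n},\quad|\xi'_t-\xi'_m|\le C\delta(b-t)^{-1-1/n}.
\]
Since $g_t=f(\xi_t)\xi_t'$ and $f$ is bounded and Lipschitz, $|g_t-g_m|\le C\delta(b-t)^{-1-1/n}$. This integrates to at most $C\delta\eta^{-1/n}$. The interval between $u(t)$ and $u(m)$ contributes at most $C\delta$.

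Now let $l<b<t-\eta$. Here both densities are bounded. They differ by at most $C\delta$ wherever the same branch of the minimum in \eqref{eq:xi} is active under $\theta_t$ and $\theta_m$. For a generic belief $\theta$ and $b<m$, the difference of the branches is $\zeta_1-\zeta_2=(m-b)Q(b,\theta)$, where
\[
Q(b,\theta)=-1+\frac{\alpha(b-l)}{(u-l)^\alpha}\int_0^1\big(u-m+z(m-b)\big)^{\alpha-1}dz.
\]
The integral increases in $b$ and is at least $(u-l)^{\alpha-1}$, so $\partial Q/\partial b\ge\alpha/(u-l)$. Moreover, $Q$ is Lipschitz in $\theta$. The active branches can thus differ only where $|Q(b,\theta_m)|\le C\delta$, which is a set of length at most $C\delta$. This proves \eqref{eq:L1}.

\paragraph{One bid and a fixed belief.}
The kernel $K_t$ treats all bids within $\eta$ of $t$ alike. Hence $\TV(K_tG,K_tG_t)$ is at most the integral in \eqref{eq:L1}. The distribution $K_tG_t$ is $F$ with its mass on $J_t$ spread uniformly. By Lemma~\ref{lem:xi}, the length of $J_t$ is between $\eta^\alpha/C$ and $C\eta^\alpha$. Since $f$ is Lipschitz, $\TV(K_tG_t,F)\le C\eta^{2\alpha}$. By \eqref{eq:scales},
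\begin{equation}\label{eq:one}
\TV(K_tG,F)=o(1/N).
\end{equation}

\paragraph{The whole sample and the estimated belief.}
Let $\omega=G(I)\le C\delta^\alpha$, and let $G^\circ$ be $G$ conditioned on the complement of $I$. Since $2\delta\le\eta$, every bid in $I$ is redrawn by $K_t$. Thus
\[
K_tG=\omega U_t+(1-\omega)K_tG^\circ.
\]
By Lemma~\ref{lem:xi}(a), the endpoints of $J_t$ are $R(t-\eta,\theta_t)$ and $c(\theta_t)\eta^\alpha+R(t+\eta,\theta_t)$. They are within $C\delta$ of those of $J_m$. It follows that $\TV(U_t,U_m)\le C\delta\eta^{-\alpha}$. Combining this with \eqref{eq:one} at $t$ and at $m$, we obtain
\begin{equation}\label{eq:parts}
\omega\,\TV(U_t,U_m)\le C\delta=o(1/N),\qquad \TV(K_tG^\circ,K_mG^\circ)=o(1/N).
\end{equation}

Let $m^\circ$ be the cluster estimator computed only from the bids in $I$, with $m^\circ=m$ if there are fewer than $n+1$ of them. By Lemma~\ref{lem:slab}, the shortest interval with $n+1$ bids lies in $I$ with probability tending to one. In that event $m^\circ=\hat m$. Replacing $K_{\hat m}$ by $K_{m^\circ}$ thus changes the law of the output by $o(1)$ in total variation.

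Condition on which bids lie in $I$ and on their amounts, and let $\nu$ be their number. Then $m^\circ\in I$ is fixed and the other bids are i.i.d.\ draws from $G^\circ$. The outputs of $K_{m^\circ}$ and $K_m$ have conditional laws that are product measures. Their distance is at most
\[
\nu\sup_{t\in I}\TV(U_t,U_m)+N\sup_{t\in I}\TV(K_tG^\circ,K_mG^\circ).
\]
Since $\E\nu=N\omega$, the expectation of this bound tends to zero by \eqref{eq:parts}. Finally, the unconditional law of the output of $K_m$ is $(K_mG)^{\otimes N}$. By \eqref{eq:one}, it is within $o(1)$ of $F^{\otimes N}$. This proves (i).

\paragraph{Values cannot reproduce bids.}
Fix an equilibrium $(F,\theta_m)\in\mathcal L_A$. Since $N'\rho^2\to0$, we can choose $t=m+a_N\rho$ with $a_N\to\infty$ and $N'(t-m)^2\to0$. Let $F^{(s)}$ have density $f(v)\,[1+s\,h_0(\beta(v|\theta_m))]$. The function $h_0\circ\beta$ is Lipschitz, so $(F^{(s)},\theta_t)\in\mathcal L_{2A}$ for small $s$ and large $N$. The expected winning bid in this structure is
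\[
\Psi(t,s)=2A-\int_l^{2A}F^{(s)}(\xi_t(b))^n\,db.
\]
By Lemma~\ref{lem:xi}(a), $\int_l^{2A}|\xi_t-\xi_m|\,db\le C(t-m)$. Hence $|\Psi(t,s)-\Psi(m,s)|\le C(t-m)$. With \eqref{eq:M}, this gives
\[
\Psi(t,s)-t=n\,s\Var h(B)+O(s^2)+O(t-m).
\]
By the intermediate value theorem, there is $s=O(t-m)$ with $\Psi(t,s)=t$. For this $s$, the structure $(F^{(s)},\theta_t)$ is an equilibrium.

The $\chi^2$ divergence between the samples of $N'$ values in the two equilibria is $(1+s^2\Var h(B))^{N'}-1$, which tends to zero. So does their total variation distance. The distance between the two samples of $N$ bids tends to one, because $\hat m$ tells them apart by Theorem~\ref{thm:rates}(i). A randomization cannot increase total variation distance. By the triangle inequality, its errors in the two equilibria sum to at least $1-o(1)$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:ind}}

\paragraph{The jump.}
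A maximizer in the definition of $L$ is $x(b)=l$ if $n=2$. If $n\ge3$, it is the projection of $((n-1)b-u)/(n-2)$ onto $[l,\mu]$. In both cases $x(b)$ is continuous, and $L'(b)=((u-\mu)/(u-x(b)))^{n-1}$ is continuous and positive. The function $H$ is continuous, positive, and smooth on each side of $\mu$. Hence $\xi^\IND$ is continuously differentiable on $[l,\mu]$ and on $[\mu,u]$.

On $[\mu,u]$, $L$ increases and $H$ decreases, so the derivative is at least one. For $b<\mu$, put $y=(u-b)/(u-x(b))\in[(u-\mu)/(u-l),1]$. The formula for $x(b)$ implies $(n-1)(1-y)\le1$. The derivative is therefore
\[
1+y^{n-1}-(n-1)y^{n-2}(1-y)\ge y^{n-1}>0.
\]
At $\mu$, where $H=1$, the derivative jumps by
\[
L(\mu)\big(H'(\mu-)-H'(\mu+)\big)\ge L(\mu)\frac{n-1}{u-\mu}>0.
\]
Since $f$ is continuous and positive, $g=f(\xi^\IND)\,(\xi^\IND)'$ is bounded above and away from zero. It is continuous except for a jump of some size $\chi>0$ at $\mu$. This proves (i).

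\paragraph{Estimation.}
Since $\bar B-\mu=O_P(N^{-1/2})$, with probability tending to one the search interval contains $\mu$ and lies within $w/2$ of it. Let $D=\E D_N$. For $0<|t-\mu|\le w/2$,
\[
D'(t)=g(t+w)-2g(t)+g(t-w)=-\chi\operatorname{sign}(t-\mu)+o(1)
\]
uniformly. Hence $D(t)-D(\mu)\le-\chi|t-\mu|/2$ for large $N$.

For any fixed $b$ and $r>0$,
\[
\E\sup_{|s|\le r}\big|(G_N-G)(b+s)-(G_N-G)(b)\big|^2\le Cr/N.
\]
To see this, condition on the number of bids in $[b-r,b+r]$ and apply the DKW inequality to those bids. That number has mean and variance at most $CNr$.

If $r\le|\hat\mu-\mu|\le2r$, then $D_N(\hat\mu)\ge D_N(\mu)$ forces $(D_N-D)(\hat\mu)-(D_N-D)(\mu)\ge\chi r/2$. Apply the last display at $b=\mu-w$, $\mu$, and $\mu+w$. By Markov's inequality, this event has probability at most $C/(Nr)$. Summing over $r=2^iK/N$, $i\ge0$, gives $\Prob(|\hat\mu-\mu|\ge K/N)\le C/K+o(1)$.

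On the convex set $\{(b,\theta):\theta\in\Theta_A,\ l\le b\le u\}$, the function $H$ is Lipschitz and bounded away from zero. The function $L$ is Lipschitz as well, as one sees by writing $x=l+z(\mu-l)$ with $z\in[0,1]$. So $\xi^\IND$ is Lipschitz. All three components of the belief are estimated with error $O_P(1/N)$, and thus so are all values. Equation~\eqref{eq:indicators} follows as before. Finally, $\bar B-\hat\mu=N^{-1}\sum_j(B_j-\mu)+O_P(1/N)$. The arguments for \eqref{eq:expansion} and \eqref{eq:variance} in the proof of Theorem~\ref{thm:var} now apply with $h(b)=b$. \qed

\end{document}
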